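# Min-Cost Flow in Apex Graphs with Real Data in Expected $O(n^{4/3+\varepsilon})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The grid-leveling problem leads to min-cost flows in apex graphs, that is, graphs that become planar when one node is deleted. For networks of size $O(n)$, Cornelsen, Karrenbauer, and Li compute such flows in $O(c_{\max}\sqrt{\Delta}\,n^{3/2})$ time, where $c_{\max}$ and $\Delta$ bound the integer capacities and the degrees of the planar part. For every fixed $\varepsilon>0$, we give a Las Vegas algorithm that uses $O(n^{4/3+\varepsilon})$ arithmetic operations and comparisons in expectation. Costs, capacities, and demands may be any real numbers, and the degrees are unrestricted.

## 1 Introduction

Suppose that an image has been cut into blocks and that the mean brightness of each block is lost. Cornelsen, Karrenbauer, and Li [8] restore these values by shifting the blocks until the total jump along their borders is minimal. The dual of this *grid-leveling problem* is a min-cost flow problem on a grid with one extra node. Their main theorem [8, Theorem 4.1] solves the flow problem on apex graphs in $O(c_{\max}\sqrt\Delta\,n^{3/2})$ time.

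This bound does not involve the costs. It does grow with the capacities, which in the application are the weights given to the individual jumps. We remove the dependence on capacities and degrees and also lower the exponent.

**1.1 Related Work.** For integer data, fast algorithms are known whose running times involve the logarithms of the numbers. Karczmarz and Sankowski [13] treat planar networks with unit capacities and costs at most $C$ in $\tilde O(n^{4/3}\log C)$ time. For polynomially bounded integers, near-linear time was reached on planar graphs by Dong et al. [10]. On general graphs, almost-linear time is due to Chen et al. [7], and near-linear time to Wice [23]. For real data, Hair et al. [12] solve the special case of shortest paths in almost-linear time.

For min-cost flow in apex graphs, the best earlier bound we know that is independent of all numbers is $O(n^2\log n)$. It follows from Orlin's algorithm [19] with linear-time shortest paths [22]. We know of no better one for planar graphs.

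**1.2 Our contribution.** We prove an expected bound of $O(n^{4/3+\varepsilon})$ for apex networks of size $O(n)$ with real data, for every fixed $\varepsilon>0$ (Theorem 4.1). This is below the bound of [8] even for constant capacities and degrees. Unlike the algorithm of [8], ours is randomized and relies on heavy data structures. It has not been implemented.

The outer loop contracts edges with large flow, as in [19]. We guess many contractions at a time, using distances in two copies of the graph in which some breadth-first layers are blocked, in the manner of Baker [3]. The guesses are then verified together. A wrong guess forces two distant parts of the graph to be joined, and the girth argument for greedy spanners [2] shows that this is rare. The distance structure adapts Fakcharoenphol and Rao [11]. That such distance tables can be updated faster than they can be written down was shown by Das, Probst Gutenberg, and Wulff-Nilsen [9].

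The inner loop handles real costs and polynomially bounded capacities. It combines the edge fixing of Tardos [21] with the dual interior point method of van den Brand et al. [6]. A similar potential appears in [15], edges are refreshed by sampling in [23], and our rebuilding schedule is related to that of [7].

Sect. 2 fixes the notation and the tools. Sect. 3 develops the inner loop, and Sect. 4 proves the main theorem.

## 2 The Min-Cost Flow Problem

A network has capacities $c$, costs $d$, and demands $b$ that sum to zero. For $0\le f\le c$, the *deficiency* $b_f(v)$ is $b(v)$ plus the inflow minus the outflow of $v$. We call $f$ a *flow* if $b_f=0$. For potentials $\pi$ and an edge $e=(v,w)$, let $\nabla\pi(e)=\pi(v)-\pi(w)$ and $d_\pi=d+\nabla\pi$. Potentials are *valid* for $f$ if all residual edges have non-negative reduced cost. They are *optimal* if they are valid for a min-cost flow. We write $\partial S$ for the set of edges with exactly one end in $S$.

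We count arithmetic operations, comparisons, and random bits at unit cost, and make no claim about bit complexity. Only polynomially bounded numbers are rounded, which binary search can do. The notation $\tilde O$ hides polylogarithmic factors.

We use the following results. Here $m$ bounds the number of nodes and edges. In (C) and (D), graphs are undirected, weights $w$ lie in $[m^{-O(1)},m^{O(1)}]$, and $\gamma=m^{o(1)}$. Edges may be inserted and deleted adaptively in amortized time $m^{o(1)}$.

- **(A)** For polynomially bounded integer data, a min-cost flow and optimal potentials are found, or infeasibility is detected, in expected time $\tilde O(m)$ [23, Theorem 2.1].
- **(B)** Single-source shortest paths with real lengths and no negative cycle are found in $m^{1+o(1)}$ time with high probability [12, Theorem 1.1].
- **(C)** Let node values $g$ with sum zero also be given and updated. One can maintain an implicit set $S$, the number $g(S)\le0$, and a number $u\ge w(\partial S)$, such that $g(S')/w(\partial S')\ge\gamma g(S)/u$ for all cuts $S'$ of positive weight. A *toggle* raises a stored potential $\pi$ on $S$ by a given amount of at most $1/u$. It reports all edges on which $w\nabla\pi$ has changed by a fixed threshold $\eta'$ since they were inserted or last reported. The amortized time and number of reports per operation are $m^{o(1)}/\eta'$ [6, Definition 5.2, Theorem 5.4].
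- **(D)** With high probability, one can maintain a weighted tree on a superset of the nodes in which the minimum cut between any two disjoint node sets is between $1$ and $\gamma$ times that in the graph. It comes with a layered acyclic graph with $O(\log^{1/4}m\log\log m)$ layers and polylogarithmic in-degree. In that graph, each tree edge $a$ reaches a set of graph edges of weight at most $\gamma w(a)$ that contains the cut induced by $a$ [6, Theorem 4.1, Definition 4.2, Lemma 4.3].
- **(E)** If deleting $O(1)$ given nodes makes a network planar, a maximum flow for real capacities is found in $O(m\log^3m)$ time [5].

We restate (D) in the form that we need, enlarging $\gamma$ by a factor $m^{o(1)}$.

**LEMMA 2.1.** *In the setting of (D), one can request for an edge set $X$ a weighted* skeleton *$J$ in amortized time $(|X|+1)m^{o(1)}$. It consists of $X$ and a forest of size $O(|X|+1)$. The nodes of the graph are mapped to nodes of $J$, and the ends of each $e\notin X$ are mapped to the same tree. We say that $e$* crosses *the forest edges between them. The following hold, for the graph at the time of the request, until the next request.*

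1. *For every node set $S$, the ends of $X$ in $S$ can be separated in the forest from the other ends of $X$ at weight at most $\gamma w(\partial S\setminus X)$.*
2. *The edges crossing a forest edge $a$ have total weight at most $w(a)$. In time $m^{o(1)}$ we can draw an edge so that each such $e$ has probability at least $w(e)/(\gamma w(a))$. For unit weights, $w(a)$ is a positive integer, and we can list a superset of these edges of size at most $\gamma w(a)$ in time $w(a)m^{o(1)}$.*
3. *A potential on $J$ can be added to a stored potential on the graph in time $(|X|+1)m^{o(1)}$. Stored potentials are evaluated in time $m^{o(1)}$.*

*Proof.* Scale the weights and round them up to integers. Queue all updates until a request arrives. Then apply them, and delete $X$ until the next request. Round the tree weights down and drop tree edges of weight zero. No graph edge crosses these.

Using dynamic trees, take the subforest spanned by the ends of $X$. Keep a lightest edge on each path between consecutive ends or branching nodes, and contract all other tree edges. This preserves minimum cuts between ends of $X$, which gives (1).

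For (2), store at each node of the layered graph the total weight it reaches, counted once per path. Only $m^{o(1)}$ paths end at any node, so these sums are cheap to maintain and overcount by at most $m^{o(1)}$. We sample by walking down, and we list by searching the nodes with positive sum. Subtree additions in Euler tour trees give (3). ∎

The *load* of an edge of a spanning forest is the weight of its fundamental cut. Other edges have load zero. The next lemma is a spanning version of the constructions of Räcke [20] and Mądry [17]. From now on $s\ge3$ is a fixed integer and $K=\lceil m^{1/s}\rceil$.

**LEMMA 2.2.** *In a graph with $h=O(m)$ edges and weights in $[1,m^{O(1)}]$, we can draw in time $\tilde O(hK)$ a spanning forest in which every edge $e$ has expected load $\tilde O(w(e))$.*

*Proof.* Let the graph be connected, with $k$ nodes. Loads are cut weights. We may therefore pass to a random cut sparsifier with $h=\tilde O(k)$ edges and unchanged expected weights [4].

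Let $p$ be a distribution on the edges. A low-stretch spanning tree [1] for lengths $(p_e+1/h)/w(e)$ and multiplicities $w(e)$ satisfies
$$\sum_e(p_e+1/h)\,\mathrm{load}(e)/w(e)=\tilde O(1).$$
Call $e$ *bad* if $\mathrm{load}(e)>K'w(e)$. For a suitable $K'=\tilde O(K)$, at most $k/(4K)$ edges are bad. Multiplicative weights, with width $K'$, yields $\tilde O(K)$ such trees. In a random one of them each $e$ has expected load $\tilde O(w(e))$, if bad edges are counted as zero.

In the chosen tree, mark the ends of the bad edges and the branching nodes of the subtree they span. If there is no bad edge, mark any node. Delete an edge of least load on each path between consecutive marked nodes. This deletes all bad edges, and each component has one marked node, which is its root. The set $S_e$ below a remaining edge $e$ is bounded in the tree by $e$ and at most one edge of no larger load. Hence $w(\partial S_e)\le2\,\mathrm{load}(e)$.

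Contract the components, recurse, and return the union of the two forests. The final load of a remaining edge $e$ is at most $w(\partial S_e)$ plus the recursive loads of the edges in $\partial S_e$. Each of the $O(s)$ recursion levels thus loses a polylogarithmic factor. ∎

## 3 Dealing with Real Costs

**THEOREM 3.1.** *Fix $\varepsilon>0$. Consider any network with at most $m$ nodes and edges, real costs, integer demands, and integer capacities at most $U=m^{O(1)}$. A min-cost flow with valid potentials can be found, or infeasibility detected, in expected time $O(m^{1+\varepsilon})$.*

We test feasibility by (A), and assume that $c\ge1$, $d\ne0$, and $m$ is large. For the analysis, fix an integral optimal flow $f^*$ and the reduced costs $d^*$ of optimal potentials.

The algorithm *freezes* edges at one of their bounds. The other edges are *live*. We write $x\equiv x'$ if $x-x'=\nabla\pi$ on the live edges for some $\pi$. The algorithm works in rounds. Each round has a scale $t$, which at least doubles from one round to the next. Let $\theta_0=1/(6m^5U)$ and $\theta_{j+1}=\theta_j/m^5$.

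**3.1 Keeping the Costs Sparse.** We first show that few costs matter in an average round.

**LEMMA 3.1.** *Suppose that $t|d^*(e)|\le m^{O(1)}$ for all live $e$ at the start of each round. Then we can provide in each round an implicit $g\equiv d$ and a list $L$ of live edges, with $t|g|\le m^{O(1)}$ on $L$ and $t|g|\le m^2\theta_0$ on all other live edges.*

*If $L=\emptyset$, the round is* idle. *We then either find that $g=0$ on the live edges, or choose the next scale $t'\ge2t$ so that $t'|g|\le2m^2\theta_0$ on them.*

*Only $O(m\log m)$ rounds are not idle. In expectation, the total time, the number of rounds, and $\sum|L|$ are at most $K^2m^{1+o(1)}$.*

*Proof.* We keep levels $j=s,\dots,0$, with vectors $g_j\equiv d$ and lists $L_j$ that grow with $t$. At the top, $g_s=d$ and $L_s$ contains all edges.

To build level $j<s$, let $X_j$ be the live part of $L_{j+1}$. Request its skeleton $J$ from this level's own unit-weight copy of the live graph. Give the edges of $X_j$ their values under $g_{j+1}$, and give the forest edges the value zero. Draw a spanning forest of $J$ by Lemma 2.2, and add to the values the $\nabla z$ that makes them zero on this spanning forest. Put $g_j=g_{j+1}+\nabla z$.

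An edge of $J$ *fires* once $t$ times its absolute value reaches $\theta_j$. The list $L_j$ consists of

- the fired edges of $X_j$,
- the edges listed by Lemma 2.1(2) for the fired forest edges, and
- the *newcomers*, which entered $L_{j+1}$ after level $j$ was built.

By downward induction, $t|g_j(e)|\le m^2\theta_j$ for every $e\notin L_j$ that was live when level $j$ was built. Let $\omega_j$ be the fired weight plus the number of newcomers, so that $|L_j|\le\gamma\omega_j$.

At the start of a round we visit the levels $j<s$ downwards. We rebuild level $j$ if level $j+1$ was just rebuilt or if $\omega_j\ge K^j$. Listing is done after this decision. The output is $g_0$ and $L_0$. In an idle round, $t'$ is the larger of $2t$ and the next firing time on any level. If there is no such time, $L_0$ stays empty for all $t$, so $g_0=0$ on the live edges.

By Lemma 2.1(1), a cycle of $J$ corresponds to a closed walk of $O(m^2)$ live edges. Level 0 has just been rebuilt whenever $L_0\ne\emptyset$. The assumption on $d^*$ therefore bounds $tg_0$ polynomially.

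*The fired weight.* Fix a build of level $j$, and let $t$ grow without further rebuilds. Let $Z(t)$ consist of the newcomers and of the edges that were live at the build and have $t|d^*(e)|\ge\theta_s$. This set does not depend on the forest that is drawn. We claim that
$$\mathbb E\,\omega_j(t)\le\alpha|Z(t)|\qquad\text{for some }\alpha=m^{o(1)}.\tag{3.1}$$

Let $v$ equal $g_{j+1}$ on $X_j$ and zero elsewhere. Then $v\equiv d^*-(g_{j+1}-v)$, and outside $Z(t)$ the right side is at most $2m^2\theta_{j+1}/t$ in absolute value. Consider the components of the live graph without $X_j\cup Z(t)$. Remove from $J$ the edges of $Z(t)$ and, for each component, the separating edges of Lemma 2.1(1). The removed weight is at most $(2\gamma+1)|Z(t)|$.

Every remaining cycle of $J$ corresponds to a closed walk of $O(m^2)$ edges outside $Z(t)$. Its value is therefore below $\theta_j/t$ in absolute value. So an edge fires only if its fundamental cycle contains a removed edge. The fired weight is thus at most the total weight and load of the removed edges, and (3.1) follows.

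Let $k_t$ count the live edges with $t|d^*(e)|\ge\theta_s$. Each edge is counted in $O(\log m)$ rounds. Directly after a build, (3.1) gives $\mathbb E\,\omega_j\le\alpha k_t$. In particular, a round with $k_t=0$ is idle.

*The number of builds.* Let level $j$ be built $N_j$ times. Call a build *lucky* if $\omega_j(t)<K^j$ for as long as $|Z(t)|<K^j/(2\alpha)$. By (3.1), each build is lucky with probability at least $1/2$, given the past.

Consider the builds that end because $\omega_j\ge K^j$, and sum the final sizes $|Z(t)|$. The edges with large $d^*$ contribute $O(m\log m)$. The newcomers contribute at most $\gamma K^{j+1}$ per build of level $j+1$. Each lucky one among these builds contributes at least $K^j/(2\alpha)$. At most $N_{j+1}$ builds end in another way. Hence
$$\mathbb E[K^jN_j]\le m^{o(1)}\bigl(m+\mathbb E[K^{j+1}N_{j+1}]\bigr).$$
Since $K^sN_s=O(m)$, all these expectations are $m^{1+o(1)}$.

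A build takes time $(|X_j|+1)Km^{o(1)}$. Either $|X_j|\le\gamma K^{j+1}$, or level $j+1$ was just built and $\mathbb E|X_j|\le\gamma\alpha k_t$. The listing work is bounded in the same way. Finally, each idle round but the last is followed by a firing or a build. ∎

**3.2 Following the Costs.** We maintain an implicit vector $y$ that plays the role of $t$ times the reduced costs. For real $r$, define
$$\ell_e(r)=\frac{c(e)}{2(1+c(e)|r|)},\qquad \varphi_e(r)=\begin{cases}\ell_e(r)&r\ge0,\\ c(e)-\ell_e(r)&r<0.\end{cases}$$
We regard $\varphi_e(y_e)$ as the flow on $e$. Its distance from the nearer bound is $\ell_e(y_e)$.

To *refresh* a live edge means to store $\bar y_e=y_e$, $\bar\ell_e=\ell_e(y_e)$, and $\bar f_e=\varphi_e(y_e)$. If $|y_e|\ge m^2$, we instead freeze the edge, at $\bar f_e=0$ if $y_e>0$ and at $\bar f_e=c(e)$ otherwise. A frozen edge keeps its value $y_e$. Let $\|x\|=\sum_{e\text{ live}}\bar\ell_e|x_e|$.

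A round that is not idle has to add to $y$ a vector equivalent to $a$, where $a=tg$ on $L$ and $a=0$ elsewhere. It does so in small steps, along directions of small norm.

**LEMMA 3.2.** *Before each step we can provide an implicit $x\equiv a$ and a number $\lambda$ with*
$$\|x\|\le\lambda\le(1+\gamma)^{s+1}(\nu+1),$$
*where $\nu$ is the largest value of $\min\{\|x'\|:x'\equiv a\}$ before any step of the round so far. We can draw an edge so that each live $e$ has probability at least $\bar\ell_e|x_e|/(\gamma\lambda)$. The amortized expected time is $Km^{o(1)}$ per step, refresh, and element of $L$.*

*Proof.* We again use levels $j=s,\dots,0$, each with its own copy of Lemma 2.1, now for the weights $\bar\ell$. Level $s$ is built at the start of the round, with $X_s=L$ and $x_{s+1}=a$. Before a step, level $j<s$ is rebuilt if level $j+1$ is, or if at least $K^j$ refreshes occurred since its last build. Its set $X_j$ consists of the live edges refreshed since level $j+1$ was built. Thus $|X_j|\le K^{j+1}$, which gives the time bound.

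Let $v_j$ equal $x_{j+1}$ on $X_j$ and zero elsewhere. Choose a potential $z_j$ on the skeleton of $X_j$ that minimizes the weighted $\ell_1$-norm $\lambda_j$ of $v_j+\nabla z_j$ on the skeleton, up to an additive $1$. This is the dual of a min-cost circulation problem, so (A) solves it after rounding. Put $x_j=x_{j+1}+\nabla z_j$, $x=x_0$, and $\lambda=\sum_j\lambda_j$.

By Lemma 2.1(2), $\|v_j+\nabla z_j\|\le\lambda_j$. The weights outside $X_j$ have not changed since level $j+1$ was built. Hence $\|x_j\|\le\sum_{i\ge j}\lambda_i$ when level $j$ is built.

By Lemma 2.1(1) and the max-flow min-cut theorem, a circulation that respects the weights of the skeleton can be rerouted outside $X_j$ into the live graph with congestion $\gamma$. Since $v_j\equiv a-(x_{j+1}-v_j)$, duality gives
$$\lambda_j\le\gamma\min_{v\equiv v_j}\|v\|+1\le\gamma\Bigl(\nu+\sum_{i>j}\lambda_i\Bigr)+1.$$
This proves the bound on $\lambda$. It also shows that all numbers are polynomially bounded.

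To sample, choose a skeleton edge in proportion to its contribution to $\lambda$. If it is a forest edge, draw an edge by Lemma 2.1(2). For a live edge $e$, let $j$ be the lowest level with $e\in X_j$, or $j=s$ if there is none. Then $x_e=\sum_{i\le j}(v_i+\nabla z_i)(e)$, and $e$ has not been refreshed since level $j$ was built. This gives the stated probability.

Finally, $y$ is stored as an explicit vector plus gradients of potentials. The multiple of $z_j$ that has been added to $y$ is a single number, which we commit by Lemma 2.1(3) before level $j$ is rebuilt. ∎

Let $\rho=m^{-o(1)}$ be fixed below. Put $q=3\gamma\rho$, $\eta=\rho/16$, and $\kappa=\eta/(\gamma\log^2m)$. We run (C) on the live edges, with weights $\bar\ell$, node values $b_{\bar f}$, and threshold $\eta/4$.

```
Algorithm 1: Real Costs

Center
    while the set S of (C) has deficiency at most −ρu do
        toggle S by κ/u, changing y accordingly;      // length κ
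        refresh the reported edges;

RealCosts
    y ← 0;  t ← θ_0 / max|d|;  refresh all edges;  Center;
    repeat
        get g and L from Lemma 3.1;
        if L is empty then
            if g = 0 then return a flow extending the frozen values;
            t ← t';
        else
            τ ← 0;
            while τ < 1 do
                get x and λ from Lemma 3.2;  h ← min{κ/λ, 1 − τ};
                y ← y + hx;  τ ← τ + h;               // length hλ
                refresh a sampled edge;  Center;
            t ← 2t;
```

*Proof of Theorem 3.1.* We will stop the algorithm before it has made $m^2$ steps or rounds.

*Stored values.* With high probability, $\bar\ell_e|y_e-\bar y_e|\le\eta$ holds for all live edges at all times. Indeed, toggles contribute at most $\eta/4+\kappa$. A step along $x$ contributes at most $\gamma\kappa$ times the probability that it samples $e$. Such steps therefore accumulate $\eta/2$ without a refresh with probability $\exp(-\Omega(\log^2m))$, and a union bound applies.

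We follow the run until this property fails or an edge is frozen at a value other than $f^*_e$. Since $1/\ell_e$ is $2$-Lipschitz and $|\varphi_e'|=2\ell_e^2$, live edges satisfy
$$\tfrac23\bar\ell_e\le\ell_e(y_e)\le2\bar\ell_e,\qquad|\varphi_e(y_e)-\bar f_e|\le\tfrac\rho2\bar\ell_e,\qquad|y_e|\le2m^2.$$
Let $\hat t$ be the current scale, which is $(1+\tau)t$ within a round. By Lemma 3.1,
$$y\equiv\hat t\,d+\xi\quad\text{with}\quad\|\xi\|_\infty\le3m^4\theta_0=1/(2mU).\tag{3.2}$$

After Center, every node set has $|b_{\bar f}(S)|\le\gamma\rho\,\bar\ell(\partial S)$. For cuts without live edges, this holds because the frozen values agree with $f^*$. So there is a flow $\tilde f$ with the frozen values and with $|\tilde f-\bar f|\le\gamma\rho\bar\ell$. Throughout the next step, $|\tilde f_e-\varphi_e(y_e)|\le q\ell_e(y_e)$. On live edges, $\tilde f$ is at least $\bar\ell/2$ away from both bounds. Therefore
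$$\langle\tilde f-f^*,d\rangle=\sum_e|d^*(e)|\,|\tilde f_e-f^*_e|\ge\tfrac12\|d^*\|.\tag{3.3}$$
By (3.2), $\hat t$ times the left side is at most $2m^3U+1$. This verifies the assumption of Lemma 3.1.

*The potential.* Let $\Lambda=\sum_e\Lambda_e(y_e)$, where
$$\Lambda_e(r)=\int_0^r(f^*_e-\varphi_e)=f^*_er^++(c(e)-f^*_e)r^--\tfrac12\ln(1+c(e)|r|).$$
Initially $\Lambda=0$, and always $\Lambda\ge-O(m\log m)$. Let $A$ be the total length of the steps along $x$, and let $C$ be that of the toggles.

A toggle lowers $\Lambda$ by at least $\rho\kappa/2$. Along $x$, the derivative of $\Lambda$ is
$$\langle f^*-\varphi(y),x\rangle\le q\lambda+\langle f^*-\tilde f,a\rangle\le q\lambda+m^{-2},$$
because $f^*$ is optimal. So the total increase of $\Lambda$ is at most $qA+1$. Its total decrease is then $O(qA+m\log m)$, and
$$qC=O(\gamma)\,(qA+m\log m).\tag{3.4}$$

*The length of the directions.* Consider a moment before a step along $x$, in a round of scale $t$. Let $y'$ be the vector at the start of the previous round, or $y'=0$ with scale $0$ in the first round. Its scale is at most $t/2$. By (3.2) and (3.3),
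$$\min_{x'\equiv a}\|x'\|\le t\|d^*\|+1\le4\langle\tilde f-f^*,y-y'\rangle+5.$$
The functions $\varphi_e\pm q\ell_e$ are non-increasing, and they enclose $\tilde f_e$ at $y_e$. For each live edge this gives
$$(\tilde f_e-f^*_e)(y_e-y'_e)\le\Lambda_e(y'_e)-\Lambda_e(y_e)+q\Bigl|\int_{y'_e}^{y_e}\ell_e\Bigr|.$$
The integrals sum to at most twice the length of all steps between $y'$ and $y$. An edge frozen in between has $\Lambda_e(y_e)-\Lambda_e(y'_e)\le1$, since it was frozen correctly and $|y'_e|\le2|y_e|$.

We sum over the $O(m\log m)$ rounds that are not idle, taking in each the moment that defines $\nu$. Every step and every frozen edge is counted at most twice. With (3.4) we obtain $\sum(\nu+1)=O(\gamma)(qA+m\log m)$. Lemma 3.2 then yields
$$A\le O\bigl(\gamma(1+\gamma)^{s+1}\bigr)(qA+m\log m).$$
Choose $\rho$ so that the coefficient of $A$ on the right is $1/2$. Then $qA=O(m\log m)$. Hence $\Lambda=O(m\log m)$, and there are $m^{1+o(1)}$ steps and refreshes.

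*Correctness.* Since $f^*$ is integral, a first wrongly frozen edge would give $\Lambda\ge m^2-O(m\log m)$. This is impossible. At termination $d\equiv0$, so every flow extending the frozen values costs as much as $f^*$. We find one by (A) and compute valid potentials by (B).

With constant probability, all this succeeds within time $K^2m^{1+o(1)}$. We restart if this limit is exceeded or the potentials are not valid. It remains to take $s>2/\varepsilon$. ∎

Theorem 3.1 also applies to uncapacitated networks with polynomially bounded integer demands. A min-cost circulation for unit capacities detects negative cycles. If there are none, we use the capacities $\|b\|_1+1$.

## 4 Solving the Min-Cost Flow Problem on Apex Graphs

**THEOREM 4.1.** *Fix $\varepsilon>0$. Consider a network with $O(n)$ nodes and edges that becomes planar when a given node $\hat v$ is deleted. Let the costs and demands be real, and let the capacities be real or infinite. A Las Vegas algorithm computes a min-cost flow with valid potentials, or reports that none exists, in expected time $O(n^{4/3+\varepsilon})$.*

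**4.1 Transformation to a Contraction Process.** Loops are handled directly. Replace each edge $(v,w)$ of finite capacity $c$ and cost $d$ by a node $x$ with $b(x)=-c$ and two uncapacitated edges: $(v,x)$ of cost $d$ and $(w,x)$ of cost $0$. Add $c$ to $b(w)$. Among parallel edges, keep a cheapest one.

Extend the planar part to a simple triangulation $G$. Add edges of cost $1+\sum_e|d(e)|$ in both directions along all edges of $G$, and between $\hat v$ and every node. If the input is feasible, no optimal flow uses them. Call the result $\hat G$. If it has a negative cycle, there is no min-cost flow and we stop. We assume that $n$ is large and bounds the number of nodes and edges of $\hat G$.

The successive shortest-path algorithm proves the following standard fact.

**PROPERTY 4.1.** *If $f$ is optimal for demands $b'$, and $b''$ is feasible, then some optimal flow for $b''$ differs from $f$ by at most $\|b'-b''\|_1$ on every edge.*

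For a set $F$ of edges of $\hat G$, let $\hat G_F$ arise by adding the reverse of each edge of $F$ with negated cost. The *clusters* are the components of $F$, including single nodes. Each cluster has a representative. Put
$$\beta(F)=\sum_{\text{clusters }S}|b(S)|,\qquad\mu(F)=\beta(F)/n^3.$$
Neither number increases when $F$ grows.

Adding $e$ to $F$ is *$\mu$-safe* if some optimal flow of $\hat G_F$ sends more than $\mu$ through $e$. The set $F$ is *sound* if it can be built from $\emptyset$ by $\mu(F)$-safe additions. It is *closed* if it contains every edge of $\hat G$ that lies on a cycle of cost zero in $\hat G_F$. Adding such edges is always safe. They are found from the strong components of the edges of reduced cost zero.

**LEMMA 4.1.** *Let $F$ be sound.*

1. *For all demands $b'$ with $\|b'-b\|_1\le\mu(F)$, the networks $\hat G$ and $\hat G_F$ have the same optimal potentials and the same optimal cost.*
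2. *Let $F$ be closed and $F'\subseteq F$. If an optimal flow of $\hat G_{F'}$ sends more than $\beta(F)$ through an edge $e$ of $\hat G$, then $e\in F$.*

*Proof.* By Property 4.1, an edge that is added safely carries flow in some optimum for $b'$. So it has reduced cost zero under all optimal potentials, and its reverse excludes none of them. Induction gives (1).

By (1), the flow in (2) is also optimal in $\hat G_F$. After contracting the clusters of $F$, it decomposes into cycles and into paths of total value at most $\beta(F)$. Thus $e$ lies on one of the cycles. This cycle extends through the clusters to a cycle of cost zero. ∎

If $F$ is sound and $\beta(F)=0$, then all potentials with $d_\pi\ge0$ on $\hat G_F$ are optimal. A maximum flow on the edges of $\hat G$ of reduced cost zero then solves the problem. With a super-source and a super-sink, (E) applies.

To decrease $\beta$, let $\mu=\mu(F)$ and call a cluster *active* if $|b(S)|\ge\mu/(2n)$. Round the cluster demands towards zero to multiples of $\mu/(2n)$, and reduce the larger side until the sum is zero. These *rounded demands* have total error at most $\mu$, and they are polynomially bounded multiples of the unit. We place them at the representatives of the active clusters. Moving demand within a cluster changes neither the optimal potentials nor the optimal flows outside $F$ and its reverses.

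A *global round* solves the rounded problem on $\hat G_F$ by Theorem 3.1 and adds all edges with flow above $2\mu$ to $F$. By Property 4.1 this is $\mu$-safe. Afterwards $\beta\le(4n+1)\mu$, so $\beta$ is at least halved. We may need $\Omega(n)$ rounds, however, so most rounds have to be cheaper than this.

**4.2 Layers and Walls.** Let $D=\lceil n^{1/3}\rceil$, and let $W$ be a sufficiently large constant multiple of $D\lceil\log n\rceil$. The components of $F$ within $G$ are called *blobs*. In the *hop distance* on the undirected graph $G$, edges of $F$ have length $0$ and all other edges have length $1$. The *depth* of a node is its hop distance from a fixed root.

For each $i$ and each component $S$ of the nodes of depth at least $i$, the nodes of depth $i$ in $S$ form a *layer*. Layers are unions of blobs and form a rooted tree. Each edge lies within a layer or joins a layer to its parent. Each blob of positive depth has an edge to the parent layer.

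Every layer is connected. Indeed, for $i>0$ both $S$ and its complement are connected, so $\partial S$ is a cycle of the dual graph. Consecutive edges of this cycle share a triangle, so their ends in $S$ are equal or adjacent. These ends lie in the layer, and every blob of the layer contains one.

A layer is *thick* if it has more than $D$ blobs, and *thin* otherwise. Its *height* is the number of consecutive thick layers that end with it on the path from the root. For $\sigma\in\{0,1\}$, a *$\sigma$-wall* is a layer whose height is positive and congruent to $\sigma W$ modulo $2W$. A set $F^+\supseteq F$ is a *breach* of $F$ if one of its blobs meets both a 0-wall and a 1-wall of $F$.

**LEMMA 4.2.** *In an increasing sequence of edge sets, only $O(n/D^2)$ sets are breaches of their predecessors.*

*Proof.* Fix a division of $G$ into $O(n/D^2)$ regions of at most $D^2$ nodes each. The boundary nodes of each region lie on $O(1)$ faces, called holes, which have $O(D)$ nodes [14]. Every hole has hop diameter $O(D)$.

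Consider a breach, and take the deeper of its two walls. The lowest common ancestor of the two walls lies at least $W$ layers above it. Otherwise both paths from this ancestor would be thick, and the two heights would differ by less than $W$. So the blob meets $W$ consecutive thick layers. Choose nodes $v$ and $v'$ of the blob in the $(2D)$-th and in the last of these layers.

From $v$, go up through $2D$ thick layers and collect $D$ nearby blobs in each. This shows that the ball of radius $3D$ around $v$ has more than $D^2$ nodes. The ball is connected, so it meets a hole. The same holds for $v'$. The two holes have hop distance at least $W-O(D)$ before the breach, and $O(D)$ at all later times.

Join these two holes in an auxiliary graph. A path of $k$ earlier auxiliary edges between them would give hop distance $O(kD)$ before the breach. By the choice of $W$, the auxiliary graph has girth greater than $2\log_2n+2$. Its number of edges is therefore linear in its number of nodes. ∎

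Let $F$ be sound. We pass to reduced costs that are non-negative on $\hat G_F$, and hence zero on $F$. Let $M$ be their maximum. The network $H_\sigma$ arises from $\hat G_F$ by giving cost $0$ to all edges within a $\sigma$-wall, and cost $nM+1$ to all other edges incident to one. Shortest paths between nodes outside the walls then avoid the walls.

An edge of $G$ is *free* if it belongs to $F$ or lies within a $\sigma$-wall. Free edges can be traversed at cost zero in both directions.

We decompose $G$ recursively into connected *pieces*. Each piece owns some triangles of $G$, and its other faces are its *holes*. We cut the boundary walk of each hole at the edges that are not free, and choose one position, a *portal*, on each resulting stretch. Let $p(P)$ be the number of portals of the piece $P$.

**LEMMA 4.3.** *For each $\sigma$, a binary tree of pieces with root $G$, depth $O(\log n)$, total size $\tilde O(n)$, and leaves of constant size can be built in time $\tilde O(n)$ such that the following hold.*

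1. *Each inner piece is the union of its children. Nodes common to the children lie on holes of both. Nodes on a hole of the piece lie on a hole of a child.*
2. *Each piece has $O(\log n)$ holes, $p(P)=\tilde O(D)$, and $\sum_Pp(P)^2=\tilde O(n)$.*

*Proof.* We use fundamental cycles, as in [16]. Start with a spanning tree of each blob. In every thin layer and every $\sigma$-wall, complete these to a spanning tree of the layer, and add one edge to the parent layer. In every other layer, join each blob to the parent layer by one edge.

The result is a spanning tree of $G$. Going upwards, one reaches a thin layer or a $\sigma$-wall within $2W$ layers. So every fundamental cycle has $O(W)$ edges that are not free.

The non-tree edges form a tree of degree at most three on the triangles. As long as a piece has more than $D^2$ triangles, we split its subtree at a balanced edge. The edges common to the two parts lie on one fundamental cycle. There are $O(n/D^2)$ such splits. Each component of the complement of a subtree lies in a single hole, so a piece has $O(\log n)$ holes.

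A smaller piece $P$ is split as in [14, Sect. 3]. We triangulate its holes with auxiliary nodes and cut along a balanced simple cycle of length $O(\sqrt{|P|})$. The children are connected and have at most one more hole than $P$. Both kinds of splits satisfy (1).

Let the cycle used at the piece $Q$ have $k_Q$ edges that are not free. Then $\sum_Qk_Q^2=\tilde O(n)$. Charge each occurrence of such an edge on a hole to the split that created it. At any one depth, $Q$ is charged $O(k_Q)$ times. Since a piece has $O(\log n)$ ancestors, (2) follows by the Cauchy–Schwarz inequality. ∎

**4.3 Maintaining Distances.** A piece carries the edges of $H_\sigma$ along its own edges and those between its nodes and $\hat v$. An edge inserted later is put into one leaf that contains its place, and into the ancestors of that leaf. Let $\mathrm{dist}_P$ be the distance in $P$ along paths on which $\hat v$ is not an inner node.

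The set $B_P$ consists of the portals of the children of $P$, or of all nodes if $P$ is a leaf. We identify members of $B_P$ that are joined by free edges of $P$. In this sense $B_P$ includes the portals of $P$.

For a node $v$, choose a leaf containing it. The *label* of $v$ lists $\mathrm{dist}_P(v,h)$ and $\mathrm{dist}_P(h,v)$ for this leaf and all its ancestors $P$, and for all $h\in B_P\cup\{\hat v\}$. It has size $\tilde O(D)$. The label of $\hat v$ contains only $\hat v$.

The distance from $v$ to $w$ is the least value of $\mathrm{dist}_P(v,h)+\mathrm{dist}_P(h,w)$ over the common entries of their labels. This is clear for a path through $\hat v$. For any other shortest path, take the lowest piece above both leaves that contains it. This piece is a leaf, or the path meets a node common to its children.

**LEMMA 4.4.** *After $\tilde O(n)$ preprocessing, each of the following operations on $H_\sigma$ takes time $\tilde O(D)$.*

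1. *Compute a label.*
2. *Insert the reverse of an edge that avoids the walls, with negated cost, or detect that this creates a negative cycle.*
3. *For two nodes outside the walls and in different clusters, find an edge between different clusters on a shortest path from one to the other.*

*Proof.* For every piece and every pair of a portal and a hole, we store the distances from and to that portal as two sequences indexed by the portals of the hole. We also store the distances between $\hat v$ and $B_P$.

*Comparing two sequences.* Let $h_1,h_2,\dots$ be positions in cyclic order on a face of a plane network without negative cycles, all reachable from $v$ and $w$. Put $\delta_i=\mathrm{dist}(v,h_i)-\mathrm{dist}(w,h_i)$. Then every set $\{i:\delta_i<r\}$ is a cyclic interval.

Otherwise there are four positions that alternate between this set and its complement. By planarity, a shortest path from $v$ to some $h_i$ in the set meets a shortest path from $w$ to some $h_j$ outside it. Exchanging their tails gives $\delta_j\le\delta_i$, a contradiction. The same statement holds for distances towards $v$ and $w$.

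We represent a sequence by its first value and its string of increments, with prefix sums. Persistent splitting, concatenation, and equality tests take polylogarithmic time [18]. By binary search on equality tests, we find the next non-zero increment of $\delta$ after any position.

This locates $\{i:\delta_i<r\}$ in polylogarithmic time. If $\delta$ is not constant, rotate it so that its first increment is non-zero, and by symmetry positive. The positions with $\delta_i>\delta_1$ form an interval that begins at $2$, and binary search finds its end. On this interval $\delta$ rises and then falls. On the rest it falls and then rises. The sign of the next non-zero increment thus guides binary searches for a maximum and a minimum, and between these $\delta$ is monotone.

*Dijkstra's algorithm on $B_P$.* Given start values, we search the graph formed by the stored distances of the two children $P_0,P_1$, with the potential $\pi=\mathrm{dist}_P(\hat v,\cdot)$. We show that this takes time $\tilde O(p(P_0)+p(P_1))$.

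As in [11], divide the pairs of portals of a child into blocks $I\times I'$. Here $I$ and $I'$ are different holes, or disjoint intervals of one hole obtained by repeated halving. Each portal is in $O(\log n)$ blocks.

We first prepare queries for $\min(\mathrm{dist}(v,h)-\pi(h))$, where $v\in I$ is given and $h$ ranges over an interval of $I'$. For each dyadic interval of $I'$, partition $I$ according to the minimizer, breaking ties by index. By the interval property, no two minimizers occur in a pattern $h,h',h,h'$. The partition therefore has size linear in the dyadic interval. Two partitions are merged with one comparison of sequences per part. So the preparation takes time $\tilde O(|I'|)$, and a query takes polylogarithmic time.

During the search, a block keeps the sequence of the best values offered to $I'$ by the settled portals of $I$. These are distances from an auxiliary source drawn in the hole of $I$, and this source leaves $I'$ on one face. A newly settled portal therefore improves one cyclic interval, which we locate and overwrite.

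The positions not yet extracted from the block are kept in runs with a common best portal, and the minimum of each run is in the global heap. A position extracted from the block is never improved again, because reduced costs are non-negative. So each settling or extraction creates $O(1)$ runs, which proves the time bound.

*The operations.* Initially all costs are non-negative. We compute the stored distances bottom-up with potential zero, by one search in each direction for each portal and for $\hat v$. By Lemma 4.3 this takes time $\tilde O(n)$.

A label needs one search in each direction per ancestor, started from the distances in the child. The entries for $\hat v$ follow from the child's entries and the stored distances.

To insert an edge $(v,w)$ of cost $r$, compute the labels of $v$ and $w$ for the chosen leaf. They reveal a negative cycle if one arises. Otherwise, in each ancestor $P$ the new distance from $h$ to $h'$ is
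$$\min\{\mathrm{dist}_P(h,h'),\ \mathrm{dist}_P(h,v)+r+\mathrm{dist}_P(w,h')\}.$$
By the interval property, each stored sequence changes on one cyclic interval. There we splice in a shifted part of the sequence of $v$ or $w$. Distances involving $\hat v$ are updated directly, and only these change if the edge is incident to $\hat v$.

For (3), the searches express a shortest path as $\tilde O(D)$ shortest paths in lower pieces. One of these has its ends in different clusters. We recurse on it until we reach a leaf. ∎

**4.4 A Guess and Verify Approach.** We work in *epochs*. An epoch starts with a sound set $F$ and builds Lemma 4.4 for $H_0$ and $H_1$. The walls stay fixed during the epoch. It then performs *local rounds* on tentative sets $F=F_1\subseteq F_2\subseteq\cdots$. Let $\mu_i=\mu(F_i)$.

For nodes $v$ and $w$, let $\mathrm{dist}'(v,w)$ be the least of the values
$$\mathrm{dist}_{H_\sigma}(v,w)\qquad\text{and}\qquad\mathrm{dist}_{H_\sigma}(v,\hat v)+\mathrm{dist}_{H_{\sigma'}}(\hat v,w).$$
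A node may be used only in a network in which it is not in a wall. The minimum is finite, because no node is in walls of both kinds.

Local round $i$ solves the transportation problem from the positive to the negative rounded demands of $F_i$, with costs $\mathrm{dist}'$. For $k$ active clusters, their labels give a network of three layers and size $\tilde O(kD)$. Its middle nodes are $\hat v$ and the label entries $(\sigma,P,h)$. We apply Theorem 3.1 and decompose the flow into amounts between pairs of representatives.

For each pair with amount above $4\mu_i$, we repeat the following until both ends are in one cluster. We find an edge between different clusters on a path that realizes $\mathrm{dist}'$ and add it to the tentative set. We insert its reverse into each $H_\sigma$ whose walls it avoids. Afterwards $\beta\le9n^2\mu_i$, so a completed local round at least halves $\beta$.

We charge one unit for each active cluster in each round, and one for each added edge. The local rounds end, possibly in the middle of a round, when $\beta=0$, when a negative cycle is detected, or when the charge would exceed $n/D$.

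To *test* round $i$, check that $\hat G_{F_i}$ has no negative cycle, and compute optimal potentials for its rounded demands. By (E), compute a pseudo-flow $f_i$ that routes as much of $b$ as possible on the edges of $\hat G$ of reduced cost zero. The round *passes* if $\|b_{f_i}\|_1\le\mu_i$. By Lemma 4.1(1), it passes whenever $F_i$ is sound. In particular, round 1 passes.

```
Algorithm 2: Apex Min-Cost Flow

F ← ∅;
while β(F) > 0 do
    build H_0 and H_1, and perform local rounds 1, ..., j;
    if round j passes then i ← j;
    else find by binary search a round i that passes while i+1 fails;
    F⁺ ← F ∪ {e : f_i(e) > 2μ_i};
    apply global rounds to F⁺ until β(F⁺) ≤ μ_i / n³;
    close F⁺;  F ← F⁺;
return optimal potentials and a flow as in Sect. 4.1;
```

The set $F^+$ is sound whether or not the guesses were right. Indeed, $f_i$ is optimal in $\hat G$ for demands within $\mu_i$ of $b$. By Property 4.1, the edges with $f_i(e)>2\mu_i$ are added $\mu_i$-safely. After they are added, $\beta\le(4n+1)\mu_i$, so the set is sound and $O(\log n)$ global rounds suffice.

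**LEMMA 4.5.** *In every epoch but the last, $F^+$ is a breach of $F$, or it has $\Omega(n/(D\log n))$ fewer clusters than $F$.*

*Proof.* Suppose that $F^+$ is not a breach, and let $\beta^+=\beta(F^+)$. We show by induction on $k\le i$ that all additions in local round $k$ are $\mu_k$-safe. Since $\mu_k>\beta^+$, Lemma 4.1(2) then puts the added edges into $F^+$. We may thus assume that $F_k$ is sound and contained in $F^+$. Let $\mathrm{dist}$ be the distance in $\hat G_{F_k}$. Then $\mathrm{dist}\le\mathrm{dist}'$.

Take an optimal transportation plan for the exact cluster demands of $F_k$ and the costs $\mathrm{dist}$, and route it along shortest paths. Consider a path with amount above $\beta^+$. By Lemma 4.1(2), it uses only edges of $F^+$ and reverses of edges of $F_k$. After splitting the path at $\hat v$, each part lies in one blob of $F^+$. Each part therefore avoids all 0-walls or all 1-walls. Hence $\mathrm{dist}'=\mathrm{dist}$ for the ends of the path.

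Delete the amounts of at most $\beta^+$ from the plan. This changes the demands by at most $2n^2\beta^+\le\mu_k$, to some $b^\circ$. The remaining plan is optimal for $b^\circ$ under both cost functions, with the same value. Consequently, every $\mathrm{dist}'$-optimal plan for $b^\circ$ is $\mathrm{dist}$-optimal and uses only pairs with $\mathrm{dist}'=\mathrm{dist}$.

By Property 4.1, the plan computed in round $k$ is within $2\mu_k$ of such a plan. That plan is in turn within $\mu_k$ of a $\mathrm{dist}$-optimal plan for the exact demands. So a pair with computed amount above $4\mu_k$ has $\mathrm{dist}'=\mathrm{dist}$, and an optimal flow can send more than $\mu_k$ along any of its shortest paths. Safe additions preserve the optimal potentials, and hence both of these properties. This completes the induction.

If round $i+1$ had been started, $F_{i+1}$ would be sound and the round would pass. Hence $i=j$, and no negative cycle was detected. If the local rounds reached $\beta=0$, the epoch is the last one. Otherwise they were stopped by the limit $n/D$ on the charge.

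Let $F^+$ have $r$ fewer clusters than $F$. At most $r$ edges were added in the local rounds. A cluster that was active has demand above $\beta^+$ in absolute value, so it is not a cluster of $F^+$. There are thus at most $2r$ such clusters. Each of them is active in $O(\log n)$ rounds, because $\beta$ halves in every round and an active cluster has $\beta/(2n^4)\le|b(S)|\le\beta$. Hence $n/D=O((r+1)\log n)$. ∎

*Proof of Theorem 4.1.* The set $F$ is always sound, so the output is correct. By Lemmas 4.2 and 4.5, the number of epochs is
$$O(n/D^2+D\log n)=\tilde O(n^{1/3}).$$

In one epoch, the preprocessing and the $O(n/D)$ operations of Lemma 4.4 take time $\tilde O(n)$. The networks of the local rounds have total size $\tilde O(n)$. We pad each to size at least $D$, so that its demands are polynomial in its size. The tests, the global rounds, and the closing need $O(\log n)$ applications of Theorem 3.1 and (E) to networks of size $O(n)$.

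Using Theorem 3.1 with $\varepsilon/2$, an epoch takes expected time $\tilde O(n^{1+\varepsilon/2})$. The total is $O(n^{4/3+\varepsilon})$. ∎

## References

[1] I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. In *STOC*, 2012.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1), 1994.

[4] A. A. Benczúr and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing*, 44(2), 2015.

[5] G. Borradaile, P. N. Klein, S. Mozes, Y. Nussbaum, and C. Wulff-Nilsen. Multiple-source multiple-sink maximum flow in directed planar graphs in near-linear time. *SIAM Journal on Computing*, 46(4), 2017.

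[6] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. In *FOCS*, 2024. arXiv:2407.10830.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[8] S. Cornelsen, A. Karrenbauer, and S. Li. Leveling the grid. In *ALENEX*, pages 45–54, 2012.

[9] D. Das, M. Probst Gutenberg, and C. Wulff-Nilsen. A near-optimal offline algorithm for dynamic all-pairs shortest paths in planar digraphs. In *SODA*, 2022.

[10] S. Dong, Y. Gao, G. Goranci, Y. T. Lee, R. Peng, S. Sachdeva, and G. Ye. Nested dissection meets IPMs: Planar min-cost flow in nearly-linear time. In *SODA*, 2022.

[11] J. Fakcharoenphol and S. Rao. Planar graphs, negative weight edges, shortest paths, and near linear time. *Journal of Computer and System Sciences*, 72(5), 2006.

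[12] I. M. Hair, G. Z. Li, J. Li, and J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346, 2026.

[13] A. Karczmarz and P. Sankowski. Min-cost flow in unit-capacity planar graphs. In *ESA*, 2019.

[14] P. N. Klein, S. Mozes, and C. Sommer. Structured recursive separator decompositions for planar graphs in linear time. In *STOC*, 2013. arXiv:1208.2223.

[15] J. Li. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.

[16] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36, 1979.

[17] A. Mądry. Fast approximation algorithms for cut-based problems in undirected graphs. In *FOCS*, 2010.

[18] K. Mehlhorn, R. Sundar, and C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica*, 17(2), 1997.

[19] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2), 1993.

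[20] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[21] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5(3), 1985.

[22] S. Tazari and M. Müller-Hannemann. Shortest paths in linear time on minor-closed graph classes, with an application to Steiner tree approximation. *Discrete Applied Mathematics*, 157(4), 2009.

[23] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
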